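# The Gain of the Lovász–Schrijver Operator over Schrijver's Bound on Compact Stable Set Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schrijver's number $\theta^+(G)$ is a semidefinite upper bound on the stability number of a graph $G$. Battista, Rossi and Smriglio proved that the $N_+(\cdot)$ operator of Lovász and Schrijver, applied to a nodal formulation of the stable set problem, gives a subset of Schrijver's relaxation. They asked whether the two sets coincide for the weakest such formulation, as their experiments suggest. We show that, for every nodal formulation, the sets coincide if and only if $G$ is perfect. We then determine the largest factor by which $\theta^+(G)$ can be improved on graphs with $n$ vertices. It is $\Theta(\log n)$ when the nodal coefficients are degrees, and $\Theta(n^{1/3})$ when they are theta numbers. The same two orders of growth hold for the edge and clique formulations, respectively.

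## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices. A subset of $V$ is *stable* if it spans no edge, and the *Stable Set Problem* (SSP) asks for the largest size $\alpha(G)$ of such a subset. The standard linear relaxation of the SSP and its integer hull are

$$\operatorname{FRAC}(G)=\{x\in[0,1]^V:\ x_i+x_j\le1,\ \{i,j\}\in E\},$$

$$\operatorname{STAB}(G)=\operatorname{conv}\big(\operatorname{FRAC}(G)\cap\{0,1\}^V\big).$$

Lovász [10] bounded $\alpha(G)$ by the value $\theta(G)$ of a semidefinite program (SDP). Schrijver [12] added nonnegativity constraints, obtaining a bound $\theta^+(G)$ and a relaxation $\operatorname{TH}^+(G)$. Later, Lovász and Schrijver [11] defined the operator $N_+(\cdot)$ and proved that $N_+(\operatorname{FRAC}(G))$ satisfies the odd hole and odd antihole inequalities, among others. The effect on the bound is often modest. On random graphs of density $1/2$, Feige and Krauthgamer [6] showed that a fixed number of rounds gains only a constant factor.

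Battista, Rossi and Smriglio [2] applied the operator to the clique relaxation and to the *nodal* relaxations $\operatorname{NOD}(G,r)$. The latter have one inequality per vertex, whose coefficient is the size ($r=\Gamma$), the theta number ($r=\theta$) or the stability number ($r=\alpha$) of the neighborhood. Their main theorem on these relaxations is

$$N_+(\operatorname{NOD}(G,r))\subseteq\operatorname{TH}^+(G).\tag{1}$$

In their experiments the choices $r=\theta$ and $r=\alpha$ improved on $\theta^+(G)$ for dense graphs, while $r=\Gamma$ did not. They left open whether (1) is always an equality for $r=\Gamma$. Odd hole inequalities do not decide this question, since the lifted nodal relaxations need not satisfy them [2].

In this work we first prove that (1) is strict for every imperfect graph and every choice of coefficients. We then measure the distance between its two sides. For all graphs,

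$$\frac{\operatorname{TH}^+(G)}{2\lceil\log_2n\rceil+1}\subseteq N_+(\operatorname{NOD}(G,\Gamma)),\qquad \frac{\operatorname{TH}^+(G)}{2n^{1/3}}\subseteq N_+(\operatorname{NOD}(G,\theta)),$$

and both factors are optimal up to a constant, already for the cardinality objective. In particular, the relaxation that appeared to equal Schrijver's can be better by an unbounded factor. The logarithmic estimates also hold for $N_+(\operatorname{FRAC}(G))$. To our knowledge, the worst-case gain of this classical relaxation over $\operatorname{TH}^+(G)$ had not been determined. The lower bound of order $n^{1/3}$ uses graphs of Alon [1], whereas the logarithmic one needs a new construction.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. The neighborhood of a vertex $i$ is $\Gamma(i)$, or $\Gamma_G(i)$, and $G[S]$ is the subgraph induced by $S$. For $x\in\mathbb R^V$ we put $x(S)=\sum_{i\in S}x_i$, and $x^S$ is obtained from $x$ by setting the coordinates outside $S$ to zero. The $j$-th unit vector is $e_j$, the $j$-th column of a matrix $X$ is $X_j$, and $J$ is the all-ones matrix. A set $Q\subseteq\mathbb R^V_+$ is *down-monotone* if $0\le y\le x\in Q$ implies $y\in Q$.

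### 2.1 The lift-and-project operator

For a polytope $P\subseteq[0,1]^V$, let $\hat P=\{(t,ty):t\ge0,\ y\in P\}$. The set $M_+(P)$ consists of the matrices

$$Y=\begin{pmatrix}1&x^\top\\ x&X\end{pmatrix}\succeq0,\qquad\operatorname{diag}(X)=x,\tag{2}$$

such that, for every $j\in V$,

$$(x_j,\,X_j)\in\hat P,\tag{3}$$

$$(1-x_j,\,x-X_j)\in\hat P.\tag{4}$$

These conditions are the linearized products of the inequalities of $P$ with $x_j$ and with $1-x_j$. The projection of $M_+(P)$ on the $x$ variables is $N_+(P)$. It is convex, contains the 0–1 points of $P$, and is monotone in $P$ [11].

## 3 Continuous relaxations of the SSP

### 3.1 Linear relaxations

The polytope $\operatorname{QSTAB}(G)$ is defined by $x\ge0$ and $x(C)\le1$ for all cliques $C$. Given coefficients $r_i\ge\alpha(G[\Gamma(i)])$, the nodal relaxation is

$$\operatorname{NOD}(G,r)=\{x\in[0,1]^V:\ x(\Gamma(i))+r_ix_i\le r_i,\ i\in V\}.$$

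As in [2], the symbols $r=\Gamma,\theta,\alpha$ stand for $r_i=|\Gamma(i)|$, $\theta(G[\Gamma(i)])$ and $\alpha(G[\Gamma(i)])$. Summing edge inequalities gives $\operatorname{FRAC}(G)\subseteq\operatorname{NOD}(G,\Gamma)$.

We call a polytope $P$ *admissible* for $G$ if it is down-monotone, $\operatorname{STAB}(G)\subseteq P\subseteq[0,1]^V$, and

$$y\in P,\quad y_i=1,\quad k\in\Gamma(i)\quad\Longrightarrow\quad y_k=0.\tag{5}$$

The polytopes $\operatorname{FRAC}(G)$, $\operatorname{QSTAB}(G)$ and $\operatorname{NOD}(G,r)$ are all admissible.

### 3.2 SDP relaxations

A matrix (2) is the Gram matrix of a unit vector $c$ and vectors $u_i$ with $\langle u_i,c\rangle=\|u_i\|^2=x_i$. We call these vectors a *representation* of $x$ if $X_{ij}=\langle u_i,u_j\rangle=0$ on all edges. The theta body $\operatorname{TH}(G)$ is the set of points that have a representation, and $\operatorname{TH}^+(G)$ is the set of points that have one with $X\ge0$. Maximizing $x(V)$ over these sets gives $\theta(G)$ and $\theta^+(G)$. A representation for an induced subgraph extends to $G$ by zero vectors.

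**Property 1** (see [7]). *The set $\operatorname{TH}(G)$ is convex and down-monotone, and $\operatorname{STAB}(G)\subseteq\operatorname{TH}(G)\subseteq\operatorname{QSTAB}(G)$. The three sets are equal if $G$ is perfect.*

The next two properties are also standard.

**Property 2.** *Let $c$ be a unit vector, and let $a_i$, $i\in V$, be unit or zero vectors that are orthogonal on edges. Then $(\langle a_i,c\rangle^2)_{i\in V}\in\operatorname{TH}(G)$. This point lies in $\operatorname{TH}^+(G)$ if all inner products among $c$ and the $a_i$ are nonnegative.*

To see this, take $u_i=\langle a_i,c\rangle a_i$. Conversely, a representation has *normalized vectors* $a_i=u_i/\sqrt{x_i}$, with $a_i=0$ if $x_i=0$. They satisfy $X_{jk}=\sqrt{x_jx_k}\,\langle a_j,a_k\rangle$.

**Property 3.** *If $C$ is a clique with $x(C)=1$, then every representation of $x$ satisfies $X_j(C)=x_j$ for all $j$.*

Indeed, $\|c-\sum_{k\in C}u_k\|^2=1-x(C)=0$.

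Following [2], we denote the maxima of $x(V)$ over $N_+(\operatorname{FRAC}(G))$, $N_+(\operatorname{QSTAB}(G))$ and $N_+(\operatorname{NOD}(G,r))$ by $\lambda(G)$, $\mu(G)$ and $\nu(G,r)$. The argument given there for (1) applies to all admissible polytopes.

**Theorem 1** (after [2]). *If $P$ is admissible, every $Y\in M_+(P)$ satisfies*

$$X_{jk}=0\quad(\{j,k\}\in E),\qquad0\le X_{jk}\le x_j\quad(j,k\in V).\tag{6}$$

*In particular, $N_+(P)\subseteq\operatorname{TH}^+(G)$.*

*Proof.* By (3), either $x_j=0$ and $X_j=0$, or $X_j/x_j$ is a point of $P$ with $j$-th coordinate 1. Now use $P\subseteq[0,1]^V$ and (5). ∎

## 4 Strength of the lifted relaxations

### 4.1 Relaxation $N_+(\operatorname{NOD}(G,r))$

Five vertices suffice to answer the question of [2]. Up to scaling and order, the vectors below are those of the Hardy-type proof of quantum contextuality by Cabello, Badziąg, Terra Cunha and Bourennane [3], who also treat longer odd cycles.

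**Example 1.** Let $G$ be the cycle $0,1,2,3,4$ and let $x=(\frac19,\frac23,\frac13,\frac13,\frac23)$. Dividing

$$(1,1,1),\quad\tfrac13(1,-1,1),\quad(0,1,1),\quad(1,0,0),\quad(0,0,1),\quad(1,1,0)$$

by $\sqrt3$ gives a representation $c,u_0,\dots,u_4$ of $x$ with nonnegative inner products. Thus $x\in\operatorname{TH}^+(G)$.

Suppose that some $Y\in M_+(\operatorname{NOD}(G,\Gamma))$ projects to $x$, and put $y=X_0/x_0$. Then $y_1=y_4=0$. Property 3, applied to $\{1,2\}$ and $\{3,4\}$, gives $y_2=y_3=1$. This violates the nodal inequality $y_1+y_3+2y_2\le2$.

The same obstruction is present in every imperfect graph.

**Theorem 2.** *Let $P$ be admissible for $G$, for instance $P=\operatorname{NOD}(G,r)$. Then $N_+(P)=\operatorname{TH}^+(G)$ if and only if $G$ is perfect.*

*Proof.* If $G$ is perfect, both sets equal $\operatorname{STAB}(G)$ by Property 1 and Theorem 1.

Otherwise, by the Strong Perfect Graph Theorem [4], $G$ has an induced odd hole or odd antihole on $2k+1\ge5$ vertices. Label them $0,1,\dots,2k$, so that cyclically consecutive vertices are adjacent in the first case and nonadjacent in the second. We define an odd number $m$ of stable sets and a family $\mathcal T$ of cliques.

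- For a hole, let $m=3$, $S_1=\{2,4,\dots,2k\}$, $S_2=(S_1\setminus\{2\})\cup\{1\}$ and $S_3=\{1,3,\dots,2k-1\}$. Let $\mathcal T$ consist of the edges $\{2h-1,2h\}$, $h\in[k]$.
- For an antihole, let $m=2k-1$ and $S_h=\{h,h+1\}$ for $h\in[m]$. Let $\mathcal T$ consist of $\{1,3,\dots,2k-1\}$ and $\{2,4,\dots,2k\}$.

Each $S_h$ meets each clique of $\mathcal T$ exactly once. Let $q=\sum_h(-1)^{h+1}\chi^{S_h}$, where $\chi$ denotes an incidence vector. Then $q$ is the incidence vector of $[2k]\setminus S_2$ in the first case and of $\{1,2k\}$ in the second. In both cases $q\ge0$, and $q$ vanishes on $\Gamma(0)$.

In $\mathbb R^m$, put

$$c=m^{-1/2}(1,\dots,1),\qquad u_0=m^{-3/2}(1,-1,\dots,-1,1),\qquad u_i=m^{-1/2}\big(\chi_i^{S_h}\big)_{h\in[m]}\quad(i\ne0).$$

We have $\langle u_0,c\rangle=\|u_0\|^2=m^{-2}$ and $\langle u_0,u_i\rangle=q_i/m^2$ for $i\neq0$. Hence these vectors represent a point $x\in\operatorname{TH}^+(G)$ with $x_0>0$ and $x(C)=1$ for all $C\in\mathcal T$.

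Suppose that $Y\in M_+(P)$ projects to $x$. Then $y=X_0/x_0\in P$ has $y_0=1$. By Theorem 1 and Property 3, it also has $y(C)=1$ for $C\in\mathcal T$. For a hole, these equations and (5) give successively $y_1=0$, $y_2=1$, $y_3=0,\dots,y_{2k}=1$. This contradicts (5) on the edge $\{0,2k\}$. For an antihole, (5) gives $y_2=\dots=y_{2k-1}=0$, so $y_1=y_{2k}=1$. This contradicts (5) on the edge $\{1,2k\}$. ∎

To obtain reverse inclusions we need a way to produce points of $N_+(P)$. The next lemma imitates the effect of keeping each element of a random stable set independently with probability $\delta$.

**Lemma 1.** *Let $P$ be admissible, and let $x\in P$ have a representation with $X\ge0$. Let $S\subseteq\{j:x_j>0\}$ and $0<\delta\le\frac12$. For $j\in S$ put*

$$z^j=\frac{\delta}{x_j}\,(X_j)^{S\setminus\{j\}}.$$

*If $e_j+z^j\in P$ for every $j\in S$, then $\delta x^S\in N_+(P)$.*

*Proof.* Take orthonormal vectors $g_j$ orthogonal to the representation. Put $u'_j=\delta u_j+\sqrt{(\delta-\delta^2)x_j}\,g_j$ for $j\in S$, and $u'_j=0$ otherwise. The Gram matrix of $c$ and the $u'_j$ has the form (2) with $x'=\delta x^S$. Moreover, $X'_j=x'_j(e_j+z^j)$ for $j\in S$, and $X'_j=0$ otherwise. So (3) holds.

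By (3) and symmetry, $0\le X'_{jk}\le x'_k$. Since $x'_j\le\frac12$, we obtain

$$0\le\frac{x'-X'_j}{1-x'_j}\le2x'\le x.$$

As $P$ is down-monotone, (4) holds too. ∎

**Remark 1.** In the experiments of [2], constraints (4) were violated much less often than constraints (3). Lemma 1 limits their effect. If $P$ is admissible, $x\in P$, and $Y$ satisfies only (2) and (3), then $x/2\in N_+(P)$. Indeed, (6) still holds. Taking $S$ to be the support of $x$ and $\delta=\frac12$, we have $e_j+z^j\le X_j/x_j\in P$.

### 4.2 Relaxations $N_+(\operatorname{NOD}(G,\Gamma))$ and $N_+(\operatorname{FRAC}(G))$

**Theorem 3.** *For every graph $G$,*

$$\frac{1}{2\lceil\log_2n\rceil+1}\operatorname{TH}^+(G)\subseteq N_+(\operatorname{FRAC}(G))\subseteq N_+(\operatorname{NOD}(G,\Gamma)).$$

*Proof.* The second inclusion follows from monotonicity. For the first, let $x$ have a representation with $X\ge0$ and normalized vectors $a_i$.

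Consider a set $S$ on which the coordinates of $x$ are positive and within a factor of two of each other. With $\delta=\frac12$, the vectors of Lemma 1 satisfy $0\le z^j_k\le\langle a_j,a_k\rangle/\sqrt2$. For an edge $\{k,l\}$, Bessel's inequality gives $\langle a_j,a_k\rangle+\langle a_j,a_l\rangle\le\sqrt2$, so $z^j_k+z^j_l\le1$. Since $z^j$ vanishes on $\Gamma(j)\cup\{j\}$, we get $e_j+z^j\in\operatorname{FRAC}(G)$. Therefore

$$x^S/2\in N_+(\operatorname{FRAC}(G)).\tag{7}$$

Let $t=\lceil\log_2n\rceil$ and $S_h=\{j:2^{-h}<x_j\le2^{1-h}\}$ for $h\in[t]$. The remaining vertices form a set $S_0$ with $x(S_0)\le1$, so $x^{S_0}\in\operatorname{STAB}(G)$. Now use (7), convexity, and the identity $x=x^{S_0}+\sum_{h=1}^t2\,(x^{S_h}/2)$. ∎

We next show that the logarithm is necessary. Consider unit vectors $c,a_j$ in one Euclidean space and unit vectors $d,b_j$ in another, with $\langle b_j,d\rangle>0$. Define

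$$\pi_j=\langle a_j,c\rangle^2\langle b_j,d\rangle^2,\qquad
\beta_{jk}=\begin{cases}|\langle b_j,b_k\rangle|\,\dfrac{\langle b_k,d\rangle}{\langle b_j,d\rangle}&\text{if }\langle a_j,a_k\rangle\ne0,\\[2mm]0&\text{otherwise.}\end{cases}\tag{8}$$

We call $\pi_j$ the *mass* of $j$. Note that $\beta_{jj}=1$.

If $\beta_{jk}=0$ for all distinct $j,k$ in a family, then the vectors $a_j\otimes b_j$ are orthonormal and the total mass is at most one. This is the tensor product argument of Lovász [10]. We need two families of mass exactly one, with the same $c$ and $d$, whose interaction is small in geometric mean.

**Lemma 2.** *There are disjoint finite sets $K$ and $L$, unit vectors $c,d,a_j,b_j$ $(j\in K\cup L)$, and numbers $\gamma_j>0$ $(j\in L)$ with the following properties:*

(a) *$\langle a_j,c\rangle>0$, $\langle b_j,d\rangle>0$ and $\langle a_j,a_k\rangle\ge0$ for all $j,k\in K\cup L$;*

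(b) *$\beta_{jk}=0$ for distinct $j,k$ that are both in $K$ or both in $L$;*

(c) *$\pi(K)=\pi(L)=1$;*

(d) *$\sum_{k\in K}\beta_{jk}\le\gamma_j$ for all $j\in L$;*

(e) *$\sum_{j\in L}\pi_j\ln\gamma_j<0$.*

*Proof.* Throughout, $\varepsilon>0$ is sufficiently small, and the constants in $O(\cdot)$ are absolute.

**Step 1 (An auxiliary family).** The matrix $H=(J_4-2I_4)\otimes(J_4-2I_4)$ is symmetric, has entries $\pm1$ and unit diagonal, and satisfies $H^2=16I$. Hence there are vectors $\omega_1,\dots,\omega_{16}$ with Gram matrix $4I-H$, and vectors $\zeta_1,\dots,\zeta_{16}$ with Gram matrix $4I+H$. These are classical equiangular systems (cf. [9]), with $\|\omega_p\|^2=3$ and $\|\zeta_p\|^2=5$.

Take orthonormal vectors $e_0,\dots,e_{16}$ orthogonal to all $\omega_p$, and orthonormal vectors $d,f_1,\dots,f_{16}$ orthogonal to all $\zeta_p$. With $\bar e=e_1+\dots+e_{16}$, define the unit vector

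$$c=\frac{(16+\varepsilon^2)e_0+\sqrt2(1+\varepsilon^2)\bar e}{\sqrt D},\qquad D=288+96\varepsilon^2+33\varepsilon^4.$$

Let $K=[16]\times\{\pm1\}$. For $i\in K\cup[16]\cup\{0\}$, define unit vectors $v_i$ and $t_i$ as follows.

| $i$ | $v_i$ | $t_i$ | $\sqrt D\,\langle v_i,c\rangle$ |
|---|---|---|---|
| $(p,\sigma)\in K$ | $(e_0+\sqrt2e_p+\sigma\omega_p)/\sqrt6$ | $(d+\sigma\zeta_p+\varepsilon f_p)/\sqrt{6+\varepsilon^2}$ | $3(6+\varepsilon^2)/\sqrt6$ |
| $p\in[16]$ | $e_p$ | $(\varepsilon d-f_p)/\sqrt{1+\varepsilon^2}$ | $\sqrt2(1+\varepsilon^2)$ |
| $0$ | $e_0$ | $(\varepsilon d-\sum_pf_p)/\sqrt{16+\varepsilon^2}$ | $16+\varepsilon^2$ |

For distinct $i,l$ we claim that

$$\langle v_i,v_l\rangle\ge0,\qquad\langle v_i,v_l\rangle\langle t_i,t_l\rangle=0.\tag{9}$$

For $(p,\sigma)$ and $(q,\sigma')$ with $p\ne q$, the two inner products are positive multiples of $1-\sigma\sigma'H_{pq}$ and $1+\sigma\sigma'H_{pq}$. For $(p,\sigma)$ paired with $p$ or with $0$, the first is positive and the second is zero. For all other pairs the first is zero. This proves (9).

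The sums of $\langle v_i,c\rangle^2\langle t_i,d\rangle^2$ over the three rows of the table are

$$\frac{48(6+\varepsilon^2)}D,\qquad\frac{32\varepsilon^2(1+\varepsilon^2)}D,\qquad\frac{\varepsilon^2(16+\varepsilon^2)}D,\tag{10}$$

and these add up to one.

Let $c^\circ=(16e_0+\sqrt2\,\bar e)/\sqrt{288}$ be the value of $c$ at $\varepsilon=0$. For $i\ne0$, put $\rho_i=\langle v_i,c\rangle/\langle v_i,c^\circ\rangle$. The table gives

$$\rho_i^2=1-\frac{25\varepsilon^4}D\quad(i\in K),\qquad\rho_i=1+\frac56\varepsilon^2+O(\varepsilon^4)\quad(i\in[16]).$$

Set $\tau=1-\varepsilon^3$. Set $\eta_i=\varepsilon^{5/2}$ for $i\in K$ and $\eta_i=\varepsilon^{1/2}$ for $i\in[16]$. In both cases,

$$0\le\rho_i-\tau\le\eta_i\rho_i,\qquad(\rho_i-\tau)^2/\eta_i=O(\varepsilon^{7/2}).\tag{11}$$

**Step 2 (The family $L$).** Let $L$ consist of $0$ and two symbols $i',i''$ for each $i\in K\cup[16]$. Take orthonormal vectors $g_i$ orthogonal to all $e_p$ and $\omega_p$. Put $a_0=v_0$, $b_0=t_0$, and

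$$a_{i'}=\sqrt{1-\eta_i}\,v_i+\sqrt{\eta_i}\,g_i,\qquad a_{i''}=\sqrt{\eta_i}\,v_i-\sqrt{1-\eta_i}\,g_i,\qquad b_{i'}=b_{i''}=t_i.$$

We have $\langle a_{i'},a_{i''}\rangle=0$. The inner product of two $a$-vectors arising from distinct indices $i,l$ is a positive multiple of $\langle v_i,v_l\rangle$. So (9) gives (a) and (b) within $L$. The quantity $\langle v_i,c\rangle^2\langle t_i,d\rangle^2$ is split between $i'$ and $i''$ in proportions $1-\eta_i$ and $\eta_i$. Hence $\pi(L)=1$ by (10).

**Step 3 (The family $K$).** For $k=(p,\sigma)\in K$, write

$$v_k=\frac{\sqrt3}4c^\circ+z_k,\qquad z_k=\frac{\sqrt2(e_p-\bar e/16)+\sigma\omega_p}{\sqrt6}.$$

The span $Z$ of the $z_k$ is orthogonal to $e_0$ and $\bar e$, hence to $c$ and $c^\circ$. On $Z$ define the linear map

$$Tz=\tau z+\sum_{i\in K\cup[16]}\sqrt{\frac{1-\eta_i}{\eta_i}}\,(\rho_i-\tau)\langle z,v_i\rangle\,g_i.$$

By (11),

$$\|Tz\|^2\le\big((1-\varepsilon^3)^2+O(\varepsilon^{7/2})\big)\|z\|^2\le\|z\|^2.$$

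Thus the matrix with entries $\langle z_k,z_l\rangle-\langle Tz_k,Tz_l\rangle$ is positive semidefinite. Choose vectors $h_k$ with this Gram matrix in a new orthogonal summand, and put

$$a_k=\frac{\sqrt3}4c+Tz_k+h_k,\qquad b_k=\frac{d+\sigma\zeta_p}{\sqrt6}.$$

Then $\langle a_k,a_l\rangle=\langle v_k,v_l\rangle$ for $k,l\in K$. If $k\neq l$ and this number is nonzero, then $\langle b_k,b_l\rangle=0$, by the computation proving (9). Also $\langle a_k,c\rangle=\sqrt3/4$, so $\pi_k=\frac3{16}\cdot\frac16=\frac1{32}$. This proves (a), (b) and (c) within $K$.

**Step 4 (Interaction).** Fix $k\in K$ and $i\in K\cup[16]$. Put $s=\frac{\sqrt3}4\langle c^\circ,v_i\rangle>0$ and $\phi=\langle z_k,v_i\rangle$, so that $s+\phi=\langle v_k,v_i\rangle\ge0$. From

$$\langle a_k,v_i\rangle=\rho_is+\tau\phi,\qquad\langle a_k,g_i\rangle=\sqrt{(1-\eta_i)/\eta_i}\,(\rho_i-\tau)\phi$$

we obtain

$$\langle a_k,a_{i'}\rangle=\sqrt{1-\eta_i}\,\rho_i\langle v_k,v_i\rangle,\tag{12}$$

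$$\sqrt{\eta_i}\,\langle a_k,a_{i''}\rangle=(\rho_i-\tau)s+\big(\eta_i\rho_i-(\rho_i-\tau)\big)\langle v_k,v_i\rangle.$$

Both are nonnegative by (11). Also $\langle a_k,a_0\rangle=\frac{\sqrt3}4\langle c,e_0\rangle>0$. This completes (a).

The quantity $|\langle t_i,b_k\rangle|\langle b_k,d\rangle/\langle t_i,d\rangle$ equals $|\langle b_i,b_k\rangle|$ for $i\in K$, and equals $1/6$ for $i\in[16]\cup\{0\}$. Therefore (d) holds with the following values.

- For $i\in K$, take $\gamma_{i'}=1$. By (12) and (b), only $k=i$ contributes.
- For $p\in[16]$, take $\gamma_{p'}=1/3$. By (12), only $k=(p,\pm1)$ contribute.
- Take $\gamma_0=32/6=16/3$.
- For every $i\ne0$, take $\gamma_{i''}=32$.

By (10), the elements $p'$ have total mass $\varepsilon^2/9+O(\varepsilon^{5/2})$. The element $0$ has mass $\varepsilon^2/18+O(\varepsilon^4)$, and the elements $i''$ have total mass $O(\varepsilon^{5/2})$. Consequently,

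$$\sum_{j\in L}\pi_j\ln\gamma_j=\frac{\varepsilon^2}9\ln\frac13+\frac{\varepsilon^2}{18}\ln\frac{16}3+O(\varepsilon^{5/2})=\frac{\varepsilon^2}{18}\ln\frac{16}{27}+O(\varepsilon^{5/2})<0.\qquad∎$$

We now take tensor products, replacing $K$ by $L$ one factor at a time. Each resulting level contributes a fixed amount to Schrijver's bound. Under the inequalities $X_{jk}\le x_j$, all levels together contribute only a bounded amount.

**Theorem 4.** *There is a constant $C>1$ such that, for every integer $m\ge1$, some graph $G$ with at most $C^m$ vertices satisfies*

$$\theta^+(G)\ge\frac mC\,\max\{x(V):x\in N_+(P)\}$$

*for all admissible $P$. In particular, $\theta^+(G)\ge\frac mC\,\nu(G,\Gamma)\ge\frac mC\,\lambda(G)$.*

*Proof.* Fix the data of Lemma 2. Draw $j_1,j_2,\dots$ independently from $L$ with probabilities $\pi$. By (e) and the strong law of large numbers, $\frac1h\ln(\gamma_{j_1}\cdots\gamma_{j_h})$ almost surely tends to a negative constant. Hence $\sum_{h\ge1}\gamma_{j_1}\cdots\gamma_{j_h}$ is almost surely finite. Fix $B$ such that this sum is at most $B$ with probability at least $1/2$. The number $B$ does not depend on $m$.

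For $\ell\in[m]$, let

$$W_\ell=\Big\{j=(j_1,\dots,j_m)\in L^\ell\times K^{m-\ell}:\ \sum_{h=1}^\ell\gamma_{j_h}\gamma_{j_{h+1}}\cdots\gamma_{j_\ell}\le B\Big\},$$

and let $W$ be the union of these disjoint sets. For $j\in W$, put $a_j=a_{j_1}\otimes\dots\otimes a_{j_m}$ and $b_j=b_{j_1}\otimes\dots\otimes b_{j_m}$. Define $\pi_j$ and $\beta_{jk}$ by (8), using $c^{\otimes m}$ and $d^{\otimes m}$. Both quantities are products over the $m$ positions.

Reading the first $\ell$ letters backwards, we see from (c) and the choice of $B$ that $\pi(W_\ell)\ge1/2$. Thus

$$\pi(W)\ge m/2.\tag{13}$$

By (b), $\beta_{jk}=0$ for distinct words in the same $W_\ell$. For $j\in W_\ell$ and $h<\ell$, properties (b) and (d) give

$$\sum_{k\in W_h}\beta_{jk}\le\prod_{i\le h}\Big(\sum_{l\in L}\beta_{j_il}\Big)\prod_{i>h}\Big(\sum_{l\in K}\beta_{j_il}\Big)\le\gamma_{j_{h+1}}\cdots\gamma_{j_\ell}.$$

Hence

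$$\sum_{h<\ell}\ \sum_{k\in W_h}\beta_{jk}\le B\qquad(j\in W_\ell).\tag{14}$$

Let $F$ be the graph on $W$ in which $j$ and $k$ are adjacent when $\langle a_j,a_k\rangle=0$. Give $j$ the weight $w_j=\langle b_j,d^{\otimes m}\rangle^2$. Consider any matrix satisfying (2) and (6) for $F$, with Gram vectors $\tilde c$ and $u_j$. By (6) and (8),

$$\sqrt{w_jw_k}\,\langle b_j,b_k\rangle X_{jk}\le w_j\beta_{jk}x_j.$$

The vector $\sum_j\sqrt{w_j}\,b_j\otimes u_j$ has inner product $w^\top x$ with the unit vector $d^{\otimes m}\otimes\tilde c$. The Cauchy–Schwarz inequality therefore gives

$$(w^\top x)^2\le\sum_{j,k\in W}\sqrt{w_jw_k}\,\langle b_j,b_k\rangle X_{jk}\le w^\top x+2\sum_{\ell=1}^m\sum_{j\in W_\ell}w_jx_j\sum_{h<\ell}\sum_{k\in W_h}\beta_{jk}.$$

By (14), it follows that

$$w^\top x\le1+2B.\tag{15}$$

It remains to remove the weights. Let $\kappa=\min_{l\in K\cup L}\langle b_l,d\rangle^2>0$, so that $\kappa^m\le w_j\le1$. Put $n_j=\lceil\kappa^{-m}w_j\rceil$, so that $w_j\le\kappa^mn_j\le2w_j$. Obtain $G$ from $F$ by replacing each $j$ with $n_j$ pairwise nonadjacent copies. Copies of $j$ and $k$ are adjacent exactly when $j$ and $k$ are. Since $|K|=32$ and $|L|=97$, the graph $G$ has at most $2m(97/\kappa)^m$ vertices.

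Assign $a_j$ to every copy of $j$. Property 2, (a) and (13) give

$$\theta^+(G)\ge\sum_{j\in W}n_j\langle a_j,c^{\otimes m}\rangle^2\ge\kappa^{-m}m/2.$$

Now let $P$ be admissible for $G$, and let $Y\in M_+(P)$. For each $j$, select a copy with largest $x$-coordinate and call that coordinate $x_j$. By Theorem 1, the corresponding principal submatrix satisfies (2) and (6) for $F$. So (15) gives

$$x(V)\le\sum_{j\in W}n_jx_j\le2\kappa^{-m}(1+2B).$$

The ratio of the last two bounds is $m/(4+8B)$, and the theorem follows for large enough $C$. ∎

### 4.3 Relaxations $N_+(\operatorname{NOD}(G,\theta))$ and $N_+(\operatorname{QSTAB}(G))$

These two relaxations can be treated together because both underlying polytopes contain the theta body. For $\operatorname{QSTAB}(G)$ this is Property 1.

**Lemma 3.** $\operatorname{TH}(G)\subseteq\operatorname{NOD}(G,\theta)$.

*Proof.* Take a representation of $x$, fix $i$, and put $c'=c-u_i$. Then $\|c'\|^2=1-x_i$, and $\langle c',u_k\rangle=x_k$ for $k\in\Gamma(i)$. If $x_i=1$, this gives $x(\Gamma(i))=0$. Otherwise, dividing $c'$ and these $u_k$ by $\sqrt{1-x_i}$ gives a representation of $(x_k/(1-x_i))_{k\in\Gamma(i)}$. In both cases, $x(\Gamma(i))\le(1-x_i)\,\theta(G[\Gamma(i)])$. ∎

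Kashin and Konyagin [8] proved that $\theta(G)=O(n^{1/3})$ when $\alpha(G)=2$. The next theorem shows that the same exponent bounds the gain of the operator on all graphs.

**Theorem 5.** *If $P$ is admissible and contains $\operatorname{TH}(G)$, then*

$$\frac1{2n^{1/3}}\operatorname{TH}^+(G)\subseteq N_+(P).$$

*Proof.* Graphs with at most four vertices are perfect, so assume $n\ge5$. Let $x$ have a representation with $X\ge0$ and normalized vectors $a_i$. Put $\delta=(2n)^{-1/3}\le\frac12$ and $S=\{j:x_j\ge\delta^2\}$. For $j\in S$, the vector of Lemma 1 satisfies

$$0\le z^j_k\le\frac\delta{\sqrt{x_j}}\sqrt{x_k}\,\langle a_j,a_k\rangle\le\frac{x_k+\langle a_j,a_k\rangle^2}2\qquad(k\in V).$$

Property 2, with $a_j$ in place of $c$, shows that $(\langle a_j,a_k\rangle^2)_{k\in V}\in\operatorname{TH}(G)$. Hence $z^j\in\operatorname{TH}(G)$ by Property 1.

In a representation of $z^j$, the vectors of $j$ and its neighbors are zero. Replacing the vector of $j$ by the unit vector of that representation shows that $e_j+z^j\in\operatorname{TH}(G)\subseteq P$. Lemma 1 gives $\delta x^S\in N_+(P)$.

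The coordinates outside $S$ add up to at most $n\delta^2$, so $x^{V\setminus S}/(n\delta^2)\in\operatorname{STAB}(G)$. By convexity, $x/(\delta^{-1}+n\delta^2)\in N_+(P)$. Finally, $0\in N_+(P)$ and

$$\delta^{-1}+n\delta^2=(2^{1/3}+2^{-2/3})\,n^{1/3}<2n^{1/3}.\qquad∎$$

For the lower bound we use a result of Alon [1]. For every $t>1$ not divisible by 3, there is a triangle-free regular graph on $m=8^t$ vertices with degree $\Delta=\Theta(m^{2/3})$ and least adjacency eigenvalue $-s$, where $s=O(m^{1/3})$. Alon used these graphs to show that the bound of [8] is tight. We add vertices that make their relevant cliques visible to the nodal inequalities.

**Theorem 6.** *For every $t>1$ not divisible by 3, there is a graph $G$ on $n=2\cdot8^t$ vertices with $\theta^+(G)=\Omega(n^{1/3})$, $\nu(G,\theta)\le4$ and $\mu(G)\le4$.*

*Proof.* Let $F$ be Alon's graph, with vertex set $U$ and adjacency matrix $A$. To the complement of $F$ add a clique $U'=\{j':j\in U\}$, and join $j'$ to all vertices of $\Gamma_F(j)$. Call the result $G$.

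The matrix $I+A/s$ is nonnegative and positive semidefinite, with row sums $R=1+\Delta/s$. It is the Gram matrix of unit vectors $a_j$, $j\in U$, which are orthogonal on the edges of $G[U]$. The unit vector $c=\sum_ja_j/\sqrt{mR}$ has $\langle a_j,c\rangle=\sqrt{R/m}$. By Property 2, $\operatorname{TH}^+(G)$ contains the point equal to $R/m$ on $U$ and to zero on $U'$. Thus $\theta^+(G)\ge R=\Omega(n^{1/3})$.

Since $F$ is triangle-free, $\Gamma_F(j)$ is a clique of $G$. Hence $\Gamma_G(j')$ is a union of two cliques, and its theta number is at most 2. The inequality $y(\Gamma_F(j))\le2$ is therefore valid for both $\operatorname{NOD}(G,\theta)$ and $\operatorname{QSTAB}(G)$.

For a matrix in the lift of either polytope, (3) and (6) give $X_j(U)=x_j+X_j(\Gamma_F(j))\le3x_j$ for $j\in U$. As $X\succeq xx^\top$,

$$x(U)^2\le\sum_{j\in U}X_j(U)\le3x(U).$$

So $x(U)\le3$. Also $x(U')\le1$, by Theorem 1 and Property 1. ∎

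### 4.4 Relaxation $N_+(\operatorname{NOD}(G,\alpha))$

The last case is a short consequence of a theorem of Feige [5]: for some constant $C$ and infinitely many $m$, there is a graph $F$ on $m$ vertices with $\theta(F)/\alpha(F)\ge m\,2^{-C\sqrt{\log m}}$.

**Corollary 1.** *For infinitely many $n$, some graph $G$ on $n$ vertices has $\theta^+(G)/\nu(G,\alpha)\ge n\,2^{-O(\sqrt{\log n})}$.*

*Proof.* Obtain $G$ by adding to Feige's graph $F$ a vertex adjacent to all others. Its nodal inequality gives $\nu(G,\alpha)\le\alpha(F)$.

If $c,u_i$ represent $x\in\operatorname{TH}(F)$, then $c\otimes c$ and $u_i\otimes u_i$ show that $(x_i^2)_i\in\operatorname{TH}^+(F)$. Hence $\theta^+(G)\ge\theta^+(F)\ge\theta(F)^2/m$. The ratio in the statement is thus at least $(\theta(F)/\alpha(F))^2/m$. ∎

### 4.5 Comparison among relaxations

Define the *gain* of a bound as the largest value of $\theta^+(G)$ divided by that bound, over graphs with at most $n$ vertices. A gain never exceeds $n$. Theorems 3–6 and Corollary 1 give the following picture.

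| Bound | Relaxation | Gain |
|---|---|---|
| $\nu(G,\Gamma)$ | $N_+(\operatorname{NOD}(G,\Gamma))$ | $\Theta(\log n)$ |
| $\lambda(G)$ | $N_+(\operatorname{FRAC}(G))$ | $\Theta(\log n)$ |
| $\nu(G,\theta)$ | $N_+(\operatorname{NOD}(G,\theta))$ | $\Theta(n^{1/3})$ |
| $\mu(G)$ | $N_+(\operatorname{QSTAB}(G))$ | $\Theta(n^{1/3})$ |
| $\nu(G,\alpha)$ | $N_+(\operatorname{NOD}(G,\alpha))$ | $n^{1-o(1)}$ along an infinite sequence of $n$ |

A ten-vertex example in [2] shows that $\nu(G,\theta)$ and $\mu(G)$ can be smaller than $\lambda(G)$. We can now say by how much.

**Corollary 2.** *Over graphs with at most $n$ vertices, the largest values of $\lambda(G)/\nu(G,\theta)$ and $\lambda(G)/\mu(G)$ are both $\Theta(n^{1/3})$.*

*Proof.* The upper bounds follow from $\lambda(G)\le\theta^+(G)$ and Theorem 5. The point of $\operatorname{TH}^+(G)$ constructed in Theorem 6 has equal nonzero coordinates. So (7) gives $\lambda(G)\ge R/2=\Omega(n^{1/3})$ for those graphs. ∎

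## 5 Conclusions

The inclusion of the lifted nodal relaxations in Schrijver's relaxation is strict exactly for imperfect graphs. The largest resulting gain has order $\log n$ with degree coefficients and order $n^{1/3}$ with theta coefficients. By this measure, $n$ nodal inequalities match the edge formulation in the first case and the full clique formulation in the second.

These are worst-case statements. The graphs of Theorem 4 are very large, and Theorem 2 compares convex sets rather than the values of one objective. Neither conflicts with the agreement between $\nu(G,\Gamma)$ and $\theta^+(G)$ observed in [2]. It would be interesting to find a small graph with $\nu(G,\Gamma)<\theta^+(G)$. The problem from [2] of finding graph classes with $N_+(\operatorname{NOD}(G,\theta))=\operatorname{STAB}(G)$ is not addressed here.
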